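\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathsf e}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\qed}{\hfill$\square$\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Efficient Inference for Threshold Autoregressive State Space Models with Frequent or Rare Change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the threshold autoregressive state space model of Choi, Li, Yau and Zhao, change-points occur when a hidden gamma random walk on a circle passes a threshold. The model is intended for long regimes, but its existing asymptotic theory keeps the mean cycle length $\Lambda$ fixed as the sample size $n$ grows. We show that penalized maximum likelihood recovers the number of regimes, and is asymptotically normal and efficient, for every order of magnitude of $\Lambda$ from constant to $o(n)$. This range cannot be enlarged. When $\Lambda$ diverges, the information matrix has an explicit diagonal limit. The autoregressive parameters and the thresholds are then estimated at rate $\sqrt n$, whereas the optimal rate for the gamma shape is the square root of the number of change-points. Identifiability and nonsingularity of the information are proved rather than assumed. We also show that the fitted predictive distribution of future change-points is consistent in total variation.
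\end{abstract}

keywords: Efficiency, Forecast, Local asymptotic normality, Model selection, State space model, Structural break.

\section{Introduction}

Energy demand, climate records and economic indicators often pass repeatedly through a few regimes, each of which lasts for many observations. For such series one would like to know when the next change will come. \citet{Agudelo} treat this question with a Bayesian on-line algorithm. \citet{Choi} introduce the threshold autoregressive state space (TASS) model, in which the regime is the arc occupied by a hidden random walk on a circle. Their main result, Theorem 3, states that a composite likelihood of consecutive triples selects the number of regimes consistently and yields an asymptotically normal estimator.

That result concerns a fixed parameter, so the number of change-points is proportional to the sample size. The same is true of the likelihood theory for hidden Markov and Markov switching models in \citet{BR}, \citet{BRR}, \citet{DMR} and \citet{KS}. In change-point applications, however, there are many observations and few changes. The simulations of \citet{Choi}, for example, use 1000 to 3000 observations and only 10 to 30 cycles. A fixed-parameter limit does not say which of these numbers governs the accuracy of an estimate.

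In this paper the mean cycle length $\Lambda$ may depend on $n$. We prove that one likelihood procedure selects the correct model and is asymptotically normal and efficient whenever the expected number of cycles $n/\Lambda$ diverges, however slowly. If $n/\Lambda$ stays bounded, consistent estimation is impossible. For $\Lambda\to\infty$ we obtain the efficient variances in closed form. We also show that the likelihood of triples becomes flat in the gamma shape once $\Lambda/\log n\to\infty$. This parameter controls the spread of the regime lengths, and hence the width of prediction intervals.

The closest results across time scales that we know are those of \citet{DH}, who study efficiency for a compound Poisson process at varying sampling frequencies, and \citet{Fellouris}, who estimates the drift of a random walk from rare hitting times. In those works the increments or the hitting times are observed, while here both are hidden. Our proofs borrow three ideas. Revealing the latent state at distant times and then discarding it comes from \citet{LY} and \citet{BR}. Minorizing the latent chain given the data comes from \citet{DMR}. The passage from bounds on the likelihood ratio to the estimator follows \citet{IH}. To make these work uniformly in $\Lambda$, we reduce the walk to its threshold crossings, show that the overshoots carry no recoverable information in the limit, and use blocks of random length to obtain mixing.

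Section 2 describes the model and its probabilistic properties. Section 3 contains the results on estimation and model selection, and Section 4 treats prediction. All proofs are in the Appendix.

\section{The Threshold Autoregressive State Space Model}

\subsection{Model specification}

Let $0=r_0<r_1<\dots<r_m=1$. The TASS$(m)$ model is
\begin{align*}
X_t&=a_{S_t}+\phi_{S_t}(X_{t-1}-a_{S_t})+\sigma_{S_t}e_t\,,\qquad S_t=j\ \text{ if }Y_t\in[r_{j-1},r_j)\,,\\
Y_t&=Y_{t-1}+\epsilon_t \pmod 1\,,
\end{align*}
where the $e_t\sim N(0,1)$ and $\epsilon_t\sim\mathrm{Gamma}(\alpha,\beta)$ are independent and $|\phi_j|<1$. Only $X_{0:n}=(X_0,\dots,X_n)$ is observed. Write $\psi_j=(a_j,\phi_j,\sigma_j)$, and let $f_j(x'|x)=f_{\psi_j}(x'|x)$ be the transition density in regime $j$. Put
\[
p_j=r_j-r_{j-1}\,,\qquad \Lambda=\beta/\alpha\,,\qquad \lambda_j=p_j\Lambda\,,\qquad \eta_j=\log\lambda_j\,.
\]
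Thus $\lambda_j$ is the mean time per cycle spent in regime $j$. We use the equivalent parameter
\[
\theta=(\psi_1,\dots,\psi_m,\eta_1,\dots,\eta_m,\alpha)\in\mathbb R^{4m+1}.
\]
Fix a small $\kappa>0$, and let $\Theta_m(\kappa)$ be the set on which
\[
|a_j|\le1/\kappa,\quad |\phi_j|\le1-\kappa,\quad \sigma_j,\alpha\in[\kappa,1/\kappa],\quad p_j\ge\kappa,\quad \Lambda\ge\kappa .
\]
There is no upper bound on $\Lambda$. For a sample size $N$ define
\[
K_N=\max(1,N/\Lambda)\,,\qquad D_N=\diag\big(N^{-1/2}I_{4m},\,K_N^{-1/2}\big)\,.
\]
Unless stated otherwise, these are evaluated at the true parameter $\theta_n$. All its coordinates may depend on $n$, and we usually omit this index from them.

\medskip\noindent{\bf Assumption A.} For a fixed $m_o\ge2$, we have $\theta_n\in\Theta_{m_o}(2\kappa)$, $|\psi_i-\psi_j|\ge\kappa$ for $i\neq j$, and $K_n\to\infty$.
\medskip

Every fixed parameter with at least two regimes, all distinct, satisfies Assumption A for small $\kappa$.

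Let $\pi_\theta$ be the stationary law of $(X_t,Y_t)$. Let $\nu$ be the law with density $e^{-|x|}/2$ on $\mathbb R\times[0,1)$, and $P_\theta$ the law of the process started from $\nu$. The estimator below conditions on $X_0$, so it does not depend on this choice of density. The limit theorems for the estimator cover both starts.

\subsection{Comparisons with existing results}

The composite likelihood of \citet{Choi} relies on their Lemma 1, which takes the law of $X_t$ given $S_t=j$ to be the stationary law of the $j$th autoregression. This is exact when $\phi_j=0$, but not in general. For example, let $m=2$, $a_1<a_2$ and $\phi_1,\phi_2>0$. Given the latent path, the mean of $X_t$ is an average of all past levels $a_{S_s}$ with positive weights, so $E(X_t|S_t=1)>a_1$. Their proof also presumes that the limiting criterion has a unique maximizer. We therefore use the exact conditional likelihood, and we do not rely on their theorems.

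Even for fixed $\theta$, the results of \citet{DMR} do not apply directly. They require a bounded latent transition density, which fails for $\alpha<1$, and observation densities that are smooth in the parameter, which fails for the thresholds. Growing $\Lambda$ causes a more serious difficulty. The minorization constant of $\{Y_t\}$ is then exponentially small in $\Lambda$, and the relaxation time has order $\Lambda^2$. Assumption A allows this time to be much longer than the sample.

\subsection{Probabilistic properties}

Rotating the circle relabels the regimes cyclically and leaves the law of $\{X_t\}$ unchanged. The first theorem shows that this is the only ambiguity. We write $\partial_v$ for the derivative in direction $v$.

\begin{theorem}\label{ident}
Let $\theta$ have $m\ge2$ regimes with distinct $\psi_j$.

(a) If $\theta'$ has at most $m$ regimes and gives the same stationary law of $\{X_t\}$, then $\theta'$ is a cyclic relabeling of $\theta$.

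(b) If $v$ is a direction in the coordinates $(\eta,\alpha)$ and $\partial_vP_\theta(S_{1:k}=s)=0$ for all $k$ and $s$, then $v=0$.
\end{theorem}

From now on, a candidate with $m_o$ regimes is given a cyclic labeling that brings its $(\psi_1,\dots,\psi_{m_o})$ closest to the true one.

The second theorem shows that, along a random grid, the process mixes on the time scale $\Lambda$ rather than $\Lambda^2$. An \emph{$N$-grid} is a sequence $t_0=0$, $t_k=B_1+\dots+B_k$, where the $B_k$ are uniform on $\{N+1,\dots,2N\}$ and independent of each other and of the process.

\begin{theorem}\label{mix}
There are $C_0,C<\infty$ and $\rho<1$, depending only on $\kappa$, such that the following hold on $\Theta_m(\kappa/2)$.

(a) Both $\pi_\theta$ and the law of each $(X_t,Y_t)$ under $P_\theta$ are bounded by $C\nu$.

(b) On an $N$-grid with $N\ge C_0\Lambda$, the law of $(X_{t_k},Y_{t_k})$ given $(X_0,Y_0)$ is within $C(1+|X_0|)\rho^k$ of $\pi_\theta$ in total variation.

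If $\Lambda$ is bounded, (b) also holds for $t_k=k$, with constants depending on the bound.
\end{theorem}

\section{Model Estimation and Inference}

\subsection{The likelihood and its information}

The log-likelihood of $X_{1:n}$ given $X_0$ under $P_\theta$ is
\[
\ell_n(\theta)=\log\sum_{s\in\{1,\dots,m\}^n}P_\theta(S_{1:n}=s)\prod_{t=1}^nf_{s_t}(X_t|X_{t-1})\,.
\]
The usual forward recursion expresses it through $n$ successive convolutions on the circle. Define the normalized score and information by
\[
\Delta_n=D_n\nabla\ell_n(\theta_n)\,,\qquad J_n=E_{\theta_n}\Delta_n\Delta_n^\top .
\]
Let $J^*(\theta)$ be the diagonal matrix whose entries for $a_j,\phi_j,\sigma_j,\eta_j$ and $\alpha$ are, respectively,
\begin{equation}\label{Jstar}
\frac{p_j(1-\phi_j)^2}{\sigma_j^2}\,,\qquad \frac{p_j}{1-\phi_j^2}\,,\qquad \frac{2p_j}{\sigma_j^2}\,,\qquad \alpha p_j\,,\qquad \frac{m}{2\alpha^2}\,.
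\end{equation}

\begin{theorem}\label{lan}
Suppose that Assumption A holds.

(a) For large $n$, the eigenvalues of $J_n$ lie between two positive constants that depend only on $\kappa$. If $\theta_n$ is fixed, $J_n$ converges. If $\Lambda\to\infty$, then $J_n-J^*(\theta_n)\to0$.

(b) Under $P_{\theta_n}$ and under the stationary law, $J_n^{-1/2}\Delta_n\stackrel d\to N(0,I)$ and, for bounded $h_n$,
\[
\ell_n(\theta_n+D_nh_n)-\ell_n(\theta_n)=h_n^\top\Delta_n-\tfrac12h_n^\top J_nh_n+o_p(1)\,.
\]
The log-likelihood ratio of the stationary laws of $X_{0:n}$ has the same expansion.
\end{theorem}

\subsection{Estimation and model selection}

Let $\hat\theta_m$ maximize $\ell_n$ over the compact set $\Theta_{m,n}=\Theta_m(\kappa)\cap\{\Lambda\le n\}$. Candidates may have coinciding regimes. Let $\hat m$ minimize
\[
\mathrm{IC}(m)=(4m+1)(\log n)^2-2\ell_n(\hat\theta_m)\,,\qquad 1\le m\le1/\kappa\,,
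\]
and put $\hat\theta=\hat\theta_{\hat m}$. This procedure uses no knowledge of the order of magnitude of $\Lambda$. Our main result is the following.

\begin{theorem}\label{main}
Suppose that Assumption A holds. Under $P_{\theta_n}$ and under the stationary law, $P(\hat m=m_o)\to1$ and
\[
D_n^{-1}(\hat\theta-\theta_n)=J_n^{-1}\Delta_n+o_p(1)\,.
\]
Moreover,
\[
J_n^{1/2}D_n^{-1}(\hat\theta-\theta_n)\stackrel d\to N(0,I)\,,\qquad 2\{\ell_n(\hat\theta)-\ell_n(\theta_n)\}\stackrel d\to\chi^2_{4m_o+1}\,.
\]
\end{theorem}

Since $\theta_n$ is an arbitrary sequence, the convergence is uniform over the parameters in Assumption A with $\Lambda\le\bar\Lambda_n$, for any $\bar\Lambda_n=o(n)$. In particular, likelihood ratio confidence regions are valid throughout this range. The next corollary shows that neither the variance nor the range can be improved.

\begin{corollary}\label{opt}
(a) Let Assumption A hold, and let $W\geq0$ be a bounded continuous loss with symmetric convex sublevel sets. For either start, every estimator $\tilde\theta$, even one that knows $m_o$, satisfies
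\[
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|h|\le b}E_{\theta_n+D_nh}W\big(J_n^{1/2}\{D_n^{-1}(\tilde\theta-\theta_n)-h\}\big)\ge EW\big(N(0,I)\big)\,.
\]
Equality holds for $\hat\theta$, with the loss set to $\sup W$ when $\hat m\ne m_o$.

(b) If $\theta,\theta'\in\Theta_m(\kappa)$ differ only in $\alpha$, the laws of $X_{0:n}$ under $P_\theta$ and $P_{\theta'}$ are within $CK_n^{1/2}|\alpha-\alpha'|$ in total variation. Hence, if $n/\Lambda$ is bounded, no estimator is consistent for all $\alpha$, even when the other coordinates are known.
\end{corollary}

\subsection{Rare change-points}

Combining Theorem \ref{main} with \eqref{Jstar} gives explicit standard errors.

\begin{corollary}\label{rare}
If Assumption A holds and $\Lambda\to\infty$, each of
\[
\sqrt{\frac{n\alpha}{r_j(1-r_j)}}\,(\hat r_j-r_j)\,,\quad
\sqrt{n\alpha}\,\Big(\frac{\hat\Lambda}{\Lambda}-1\Big)\,,\quad
\sqrt{\frac{m_oK_n}{2}}\Big(\frac{\hat\alpha}{\alpha}-1\Big)\,,\quad
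\sqrt{\frac{m_oK_n}{2}}\Big(\frac{\hat\beta}{\beta}-1\Big)
\]
converges in law to $N(0,1)$, where $1\le j<m_o$. Each $\hat\psi_j$ has the asymptotic covariance of the maximum likelihood estimator from $np_j$ observations of the $j$th autoregression alone.
\end{corollary}

Thus the thresholds are estimated at rate $\sqrt n$ however slowly the number of cycles grows. For $\alpha$ and $\beta$, the effective sample size is $m_oK_n$, which is asymptotically the number of change-points. The information on $\alpha$ comes from the variance of the regime lengths, which a short tuple does not reflect. To make this precise, write the criterion of \citet{Choi} as
\[
\mathrm{CTL}_2(\theta)=\sum_t\log\sum_{s\in\{1,\dots,m\}^3}F_t(s)\,P_\theta(S_{1:3}=s)\,.
\]
Here $F_t(s)$ is a product of three normal densities, evaluated at $X_{t:t+2}$, that involves only the $\psi_j$.

\begin{prop}\label{flat}
Suppose that Assumption A holds and $\Lambda/\log n\to\infty$. With $(\psi,\eta)$ at its true value, the oscillation of $\mathrm{CTL}_2$ over $\alpha\in[\kappa,1/\kappa]$ is $o_p(n^{-q})$ for every $q$.
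\end{prop}

\begin{remark}
Our penalty is heavier than that of BIC by a factor $\log n$, and we make no claim about BIC itself. The results concern the exact maximizer of $\ell_n$, and they do not cover regime differences that shrink with $n$.
\end{remark}

\section{Prediction of Future Change-points}

Let $T_1<T_2<\cdots$ be the times $t>n$ with $S_t\ne S_{t-1}$. Let $\Pi_{\theta,k}$ be the conditional law of $(T_1,\dots,T_k)$ given $X_{0:n}$ under $P_\theta$.

\begin{theorem}\label{pred}
If Assumption A holds and $k=o(K_n)$, then $\|\Pi_{\hat\theta,k}-\Pi_{\theta_n,k}\|_{TV}\to0$ in $P_{\theta_n}$-probability.
\end{theorem}

Hence the fitted probability of any prediction set computed from the data differs by $o_p(1)$ from its true conditional coverage. This applies jointly to any number of future change-points that is small compared with the number already observed.

\appendix
\setcounter{equation}{0}
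\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Appendix}

The constants $c,C>0$ and $\rho<1$ depend on $\kappa$ and on the order of the moment considered. In arguments along a convergent sequence of parameters, they may also depend on its limit. We use Azuma's inequality, the Burkholder--Rosenthal inequalities and the martingale central limit theorem; see \citet{HH} for the last two. We also use Davydov's inequality $|\mathrm{Cov}(W,W')|\le Cb^{1/2}\|W\|_4\|W'\|_4$, where $b$ is the $\beta$-mixing coefficient between $W$ and $W'$. Truncation at a fixed level proves the following fact.
\begin{itemize}
\item[(F)] If $W_n$ is uniformly integrable and differs by $o_p(1)$ from a $\mathcal G_n$-measurable variable, then $E|W_n-E(W_n|\mathcal G_n)|\to0$.
\end{itemize}

The increments $\xi_t=\Lambda\epsilon_t$ are $\mathrm{Gamma}(\alpha,\alpha)$. We measure distances in these units, so that regime $j$ has length $\lambda_j$. A sum of $k$ increments has density
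\begin{equation}\label{gk}
g_{k,\alpha}(y)=y^{-1}\exp\{A(k\alpha)-\alpha Q(k,y)\}\,,\qquad Q(k,y)=y-k-k\log(y/k)\,,
\end{equation}
where $A(z)=z\log z-z-\log\Gamma(z)$. Standard bounds for the gamma function give $\frac12\le zA'(z)\le1$, $|z^2A''(z)|\le1$, $zA'(z)\to\frac12$ as $z\to\infty$, and $e^{A(z)}\asymp\sqrt z$ for $z\ge c$. Together with $Q\ge(\sqrt k-\sqrt y)^2$, they imply
\begin{equation}\label{tilt}
g_{k,\alpha}\,e^{\alpha Q/2}\le2g_{k,\alpha/2}\,,\qquad |k-y|\le2\sqrt{\min(k,y)\,Q}+Q\,.
\end{equation}
We write $g_k$ for $g_{k,\alpha}$.

\pf{Theorem \ref{ident}}
For distinct $\psi_j$, the normal densities $f_j(\cdot|x)$ are distinct for all but finitely many $x$. Comparison of tails shows that distinct normal densities are linearly independent, even with polynomial coefficients. Put $f_s=\prod_{t=1}^kf_{s_t}(x_t|x_{t-1})$. Applying this independence to $x_k,\dots,x_1$ in turn gives
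\begin{equation}\label{indep}
\sum_su_s(x_0)f_s=0\ \text{ a.e.}\quad\Longrightarrow\quad u_s=0\ \text{ a.e. for every }s.
\end{equation}

(a) The stationary density of $X_{0:k}$ is $\sum_s\pi_s(x_0)f_s$, where $\pi_s(x)dx=P(X_0\in dx,S_{1:k}=s)$. The case $k=1$ shows that each $\psi_j$ occurs in $\theta'$. Thus $\theta'$ has the same $m$ regimes, possibly in another order. Label them to match. By \eqref{indep}, $\{S_t\}$ has the same law under both parameters. In particular the $p_j$ agree.

Let $\bar r_j$ be the midpoint of arc $j$. The Fourier coefficients of its indicator are $c_{j0}=p_j$ and $c_{jk}=e^{-2\pi\mathrm ik\bar r_j}\sin(\pi kp_j)/(\pi k)$. Therefore
\begin{equation}\label{fourier}
P(S_0=i,S_t=j)=\sum_{k\in\mathbb Z}\overline{c_{ik}}\,c_{jk}z_k^t\,,\qquad z_k=(1-2\pi\mathrm ik/\beta)^{-\alpha}.
\end{equation}
The moduli $|z_k|=(1+4\pi^2k^2/\beta^2)^{-\alpha/2}$ decrease strictly to zero in $|k|$. If $\sum|b_k|<\infty$, the sequence $(\sum_kb_kz_k^t)_{t\ge1}$ determines the measure $\sum_kb_k\delta_{z_k}$, through the poles and residues of its generating function.

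Take $i=j=1$. The weights $|c_{1k}|^2$ are positive on the same infinite set of $k$ for both parameters, so the $|z_k|$ agree on this set. Since $\log|z_k|=-\alpha\log(2\pi k/\beta)+o(1)$, both $\alpha$ and $\beta$ agree. The argument $\alpha\arctan(2\pi k/\beta)$ of $z_k$ is bounded and strictly increasing, so $z_k\ne z_{-k}$ for large $k$. For a large prime $k$, no $\sin(\pi kp_j)$ vanishes, and \eqref{fourier} determines $e^{2\pi\mathrm ik(\bar r_i-\bar r_j)}$. Two such primes determine $\bar r_i-\bar r_j$ modulo one. Hence the arcs agree up to a rotation.

(b) Since $\partial_vp_j=0$, the direction $v$ moves only $(\alpha,\beta)$, with velocity $(\dot\alpha,\dot\beta)$, say. As $\partial_v\log z_k=O(\log|k|)$, we may differentiate \eqref{fourier} termwise. We obtain $\sum_k|c_{1k}|^2(\partial_v\log z_k)z_k^t=0$ for $t\ge1$. The weights at $z_k$ and $z_{-k}$ must then sum to zero, so $\partial_v\log|z_k|=0$ for infinitely many $k$. But
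\[
\partial_v\log|z_k|=-\dot\alpha\log(2\pi k/\beta)+\alpha\dot\beta/\beta+o(1)\,,
\]
so $\dot\alpha=\dot\beta=0$. \qed

\pf{Theorem \ref{mix}}
Given $X_0$ and the latent path, $X_t$ is normal for $t\ge1$. Its variance lies in $[c,C]$, and its mean is at most $C+(1-\kappa/2)|X_0|$ in absolute value. Its density is therefore at most $C\exp\{-|x|+(1-\kappa/2)|X_0|\}$. Integrating over $X_0$, and using that $Y_t$ is uniform, proves (a) for $P_\theta$. The stationary solution is normal given the two-sided latent path, with bounded mean and variance in $[c,C]$. This proves (a) for $\pi_\theta$.

By \eqref{gk}, $g_k(y)\ge c/\sqrt y$ for $1\le y\le k\le y+\sqrt y$. Thus $\xi_1+\dots+\xi_{t_1}$ has density at least $c/N$ on $[N+1,3N/2]$, if $C_0$ is large. This interval wraps around the circle at least $cN/\Lambda$ times, so $Y_{t_1}$ given $Y_0$ has density at least $c$. Consequently, for each $b$ and $|X_0|\le b$, the pair $(X_{t_1},Y_{t_1})$ has conditional density at least $c(b)$ on $[-1,1]\times[0,1)$. Also $E(|X_{t_1}|\mid X_0,Y_0)\le(1-\kappa/2)|X_0|+C$.

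Theorem 1.3 of \citet{HM} applies to a kernel $\mathcal P$ that satisfies $\mathcal PF\le\gamma F+K$ with $\gamma<1$ and is minorized on $\{F\le b\}$ for some $b>2K/(1-\gamma)$. It states that $\mathcal P$ contracts an $F$-weighted total variation distance, with constants depending only on $\gamma,K,b$ and the minorization constant. Taking $F=|x|$ gives (b). If $\Lambda$ is bounded, $Y_1$ given $Y_0$ already has density at least $c$, and the same proof applies. \qed

In particular, under either start, the successive blocks of a grid in Theorem \ref{mix}(b) are $\beta$-mixing with coefficients at most $C\rho^k$.

We next introduce coordinates in which the thresholds do not move. Unwrap the walk, and map each arc linearly onto a unit interval. Call the resulting increasing process $V_t$, with $V_0\in[0,m)$, and put $U_t=V_t \bmod m$. Then $S_t=\lfloor U_t\rfloor+1$ for every $\theta$, and $U_0$ has density $p_{S_0}$.

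Call step $t$ a \emph{crossing} if $\lfloor V_t\rfloor>\lfloor V_{t-1}\rfloor$. Let $\tau_1<\tau_2<\cdots$ be the crossings, and $\tau_0=0$. Divide the steps $1,\dots,N$ into \emph{pieces}, namely the individual crossings and the maximal \emph{runs} of other steps. The \emph{skeleton} consists of the endpoints of the pieces and the values of $V$ there. It determines $S_{0:N}$ and $U_N$. The number $\mathcal I$ of pieces is at most $C(1+\Lambda^{-1}\sum_{t\le N}\xi_t)$, so $\|\mathcal I\|_q\le CK_N$.

\begin{lemma}\label{score}
Let $\theta\in\Theta_m(\kappa/2)$, and let $L$ be the conditional density, given $(X_0,U_0)$, of any statistic of $(X_{1:N},S_{0:N},U_N)$. Then $L$ is twice continuously differentiable in $\theta$, and for every $q\ge2$,
\[
E\big(|D_N\nabla L/L|^q+|D_N\nabla^2L\,D_N/L|^q\bigm|X_0,U_0\big)\le C(1+|X_0|)^C .
\]
For unconditional densities under $P_\theta$, the corresponding moments are at most $C$.
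\end{lemma}

\pf{Lemma \ref{score}}
Let piece $i$ have $k_i$ steps, cover the distance $y_i$ and end in regime $j_i$. Put $Q_i=Q(k_i,y_i)$. For a given skeleton, $y_i$ is a fixed nonnegative combination of the $\lambda_j$. Hence $\partial_{\eta_j}y_i=\omega_{ij}y_i$, where $\omega_{ij}\in[0,1]$ is the share of $y_i$ lying in regime $j$.

Since $V$ increases, a sequence of steps contains no crossing exactly when its endpoints have the same integer part. The set of possible skeletons is therefore free of $\theta$, and the conditional log-density of the skeleton and $X_{1:N}$ is
\begin{equation}\label{skel}
\ell^\circ=\sum_{i\le\mathcal I}\{\log g_{k_i}(y_i)+\eta_{j_i}\}+\sum_{t\le N}\log f_{S_t}(X_t|X_{t-1})\,.
\end{equation}
Fix $N$. By \eqref{gk}, in a neighborhood of $\theta$ each gamma factor and its first two derivatives are dominated by a multiple of the factor at $(\eta,\alpha/2)$. The normal factors have similar integrable bounds. We may thus differentiate under the integral sign. It follows that $\nabla L/L$ and $\nabla^2L/L$ are conditional expectations of $\nabla\ell^\circ$ and $\nabla^2\ell^\circ+\nabla\ell^\circ\nabla\ell^{\circ\top}$, and it suffices to bound these. By \eqref{gk},
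\begin{equation}\label{scores}
\partial_{\eta_j}\ell^\circ=\sum_i\big[\{\alpha(k_i-y_i)-1\}\omega_{ij}+\one\{j_i=j\}\big]\,,\qquad
\partial_\alpha\ell^\circ=\sum_i\{k_iA'(k_i\alpha)-Q_i\}\,.
\end{equation}

The $\psi$-score is a sum of martingale differences bounded by $C(1+X_{t-1}^2+e_t^2)$. The first sum in \eqref{scores} is unchanged if runs are split into single steps. Its terms are then one-step scores of $V$, hence martingale differences, and they are bounded by $C(1+\xi_t)$. Both scores are thus $O(\sqrt N)$ in $L^q$, up to a power of $1+|X_0|$.

For the $\alpha$-score, group the pieces into stretches $(\tau_{l-1}\wedge N,\tau_l\wedge N]$. Each has at most one run and one crossing. Condition on the past of a stretch, and let $z>0$ be the distance to the next threshold. The renewal measures $\mathcal R_\alpha=\delta_0+\sum_{k\geq1}g_{k,\alpha}(y)dy$ and $\mathcal R_{\alpha/2}$ give mass at most $C$ to every unit interval. The crossing increment has density at most
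\[
g_1(y)\,\mathcal R_\alpha([z-y,z))\le C(1+y)g_1(y)\,.
\]
Thus $y$ and $|\log y|$ have bounded moments for the crossing. The run ends either at time $N$ or just before a crossing, so \eqref{tilt} gives
\begin{equation}\label{Qmom}
Ee^{\alpha Q/2}\one\{\text{the run is nonempty}\}\le2+2\int_{[0,z)}P(\xi_1\ge z-y)\,\mathcal R_{\alpha/2}(dy)\le C\,.
\end{equation}
The contribution of a stretch to $\partial_\alpha\ell^\circ$ therefore has bounded conditional moments of every order. It has conditional mean zero, being the score of the conditional law of the stretch. It vanishes if $\tau_{l-1}\ge N$. The Burkholder--Rosenthal inequality and the bound on $\mathcal I$ now give $\|\partial_\alpha\ell^\circ\|_q\le C\sqrt{K_N}$.

Second derivatives in $(\psi,\eta)$ are bounded by $C\sum_t(1+\xi_t+X_{t-1}^2+e_t^2)$. Also $|\partial^2_\alpha\ell^\circ|\le C\mathcal I$ and $\partial_\alpha\nabla_\psi\ell^\circ=0$. Finally,
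\[
\partial_\alpha\partial_{\eta_j}\ell^\circ=\sum_i(k_i-y_i)\omega_{ij}=\sum_{t\le N}\one\{S_{t-1}=j\}(1-\xi_t)+O\Big(\sum_{\tau_l\le N}(1+\xi_{\tau_l})\Big)\,.
\]
The first term is a martingale of order $\sqrt N$. By the Cauchy--Schwarz inequality, the second is $O(\sqrt{NK_N})$ in $L^q$. This proves the conditional bound. The initial density $p_{S_0}$ has bounded logarithmic derivatives, which gives the unconditional bound. \qed

Let $\theta\in\Theta_m(\kappa)$, and let $(X_0,Y_0)$ have any law bounded by $C\nu$. For small $v$, Taylor's formula for $\sqrt L$ and Lemma \ref{score} show that $W=\{L(\theta+D_Nv)/L(\theta)\}^{1/2}-1$ satisfies
\begin{equation}\label{dqm}
\|W\|_2\le C|v|\,,\qquad \|W-\tfrac12v^\top D_N\nabla\log L\|_2\le C|v|^2\,.
\end{equation}

A \emph{window} is a nonrandom set of consecutive times.

\begin{lemma}\label{detect}
(a) There is $\gamma\in(0,1/2]$ such that, from any latent state, each regime occupies at least a fraction $\gamma$ of the next $w\ge C\Lambda$ times, with probability at least $1-Ce^{-cw}$.

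(b) Let $\Psi$ be a finite set of autoregressive parameters. There are bounded functions $\chi_\psi(x,x')$, $\psi\in\Psi$, and constants $b_0,c,C>0$ with the following property. Suppose that each $\psi_j$ is sufficiently close to an element of $\Psi$, called its type. Let $\bar\chi_\psi$ be the mean of $\chi_\psi(X_{t-1},X_t)$ over a window of length $w$. Under $P_\theta$, given the latent path and with probability at least $1-Ce^{-c\sqrt w}$, we have $\bar\chi_\psi>b_0$ if type $\psi$ occupies at least a fraction $\gamma$ of the window, and $\bar\chi_\psi<b_0$ if it is absent.
\end{lemma}

\pf{Lemma \ref{detect}}
(a) With the stated probability, the walk travels at least $w/2$, and hence at least $2c'w$ inside regime $j$, for some $c'>0$. With the same probability, the steps longer than a large constant $b$ total at most $c'w$. If $\lambda_j>b$, every other step that meets regime $j$ begins or ends in it. This gives at least $c'w/(2b)-1$ visits. If $\lambda_j\le b$, then $\Lambda$ is bounded, and each step ends in regime $j$ with conditional probability at least $c$. Azuma's inequality then applies.

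(b) Choose a compact interval $\mathcal X$ on which the densities $f_\psi(\cdot|x)$ are distinct. Their Gram matrix in $L^2$ has a bounded inverse on $\mathcal X$. This yields bounded functions with
\[
\int\chi_\psi(x,x')f_{\psi'}(x'|x)\,dx'=\one\{x\in\mathcal X,\ \psi'=\psi\}\,,\qquad\psi,\psi'\in\Psi .
\]
Condition on the latent path. By Azuma's inequality, $\bar\chi_\psi$ is within an arbitrarily small constant of the fraction of times that have type $\psi$ and $X_{t-1}\in\mathcal X$. It remains to bound this fraction below when type $\psi$ occupies a fraction $\gamma$.

The recursion gives $\sum_{t=s}^{s+w}X_t^2\le C(w+X_s^2+\sum_{t=s+1}^{s+w}e_t^2)$. This is at most $C'w$ outside probability $Ce^{-c\sqrt w}$. For large $b$ and $w$, at least $\gamma w/2$ times of type $\psi$ then have $|X_{t-2}|\le b$. At each such time, $P(X_{t-1}\in\mathcal X|X_{0:t-2})\ge c$. A second use of Azuma's inequality completes the proof. \qed

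For $l\ge2$, let $n_l=\tau_l-\tau_{l-1}$ be the length of the sojourn in regime $j=S_{\tau_{l-1}}$, and put $\delta_l=(\alpha/\lambda_j)^{1/2}(n_l-\lambda_j)$. Let $\mathbf x_t=(X_{t-1},X_{t-1}^2,X_{t-1}X_t)$, and let $\mu(\psi)$ be its mean for a stationary autoregression with parameter $\psi$. The map $\mu$ is bi-Lipschitz on our parameter range.

\begin{lemma}\label{decode}
Suppose that $\Lambda\to\infty$, $N\asymp\Lambda$, and the $\psi_j$ converge to distinct limits. The following hold for either start and every $q$.

(a) $\|\delta_l\|_q\le C$, and any finitely many $\delta_l$ converge jointly to independent $N(0,1)$ variables.

(b) $\|\sum_{t\le N}\one\{S_t=j\}\{\mathbf x_t-\mu(\psi_j)\}\|_q\le C(\sqrt N+K_N)$.

(c) There is a path $\hat S_{1:N}$, computed from $X_{0:N}$ and the limits of the $\psi_j$, such that the following hold outside probability $O(\Lambda^{-q})$. Each crossing up to time $N$ passes one threshold, and these crossings are at least $c\Lambda$ apart. The path $\hat S$ is obtained from $S$ by moving each change-point by $O(N^{1/4})$, where one that is this close to an end of the sample may disappear. Sums of $(1,\mathbf x_t,X_t^2)$ over $\{\hat S_t=j\}$ and over $\{S_t=j\}$ differ by $O(N^{3/8})$.
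\end{lemma}

\pf{Lemma \ref{decode}}
(a) The run in stretch $l$ has $n_l-1$ steps. Its distance is at most $\lambda_j$, and differs from $\lambda_j$ by at most two crossing increments. The moment bound follows from \eqref{tilt} and \eqref{Qmom}, which are uniform in the horizon. Given the past, with overshoot $v=O_p(1)$, we have $P(n_l>t)=P(\xi_1+\dots+\xi_t<\lambda_j-v)$. The central limit theorem gives the joint limit.

(b) Under $P_\theta$, condition on the latent path. Compare $X_t$ with the stationary autoregression that has parameter $\psi_j$ and the same innovations. Within a sojourn in regime $j$ their difference decays geometrically, so replacing one by the other costs $C\mathcal I$ in $L^q$. For the stationary process, $E(\mathbf x_t|e_{\le t-i})-E(\mathbf x_t|e_{\le t-i-1})$ has $L^q$ norm at most $C\rho^i$. Apply Burkholder's inequality for each $i$ and sum. The stationary start is covered by $\pi_\theta\le C\nu$.

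(c) The claim on crossings follows from a Chernoff bound for sums of $c\Lambda$ consecutive increments. We may also assume $\max_{t\le N}|X_t|\le N^{1/16}$. Partition the sample into windows with lengths between $N^{1/4}$ and $2N^{1/4}$. On each, let $\hat S$ be the regime with the largest $\bar\chi_\psi$. A window meets at most two regimes, and one of them occupies at least half of it. By Lemma \ref{detect}(b) and a union bound, every window is labeled with a regime that it meets. Thus $\hat S$ and $S$ differ only on the boundedly many windows that contain a change. \qed

For a block of length $B$, let $\mathcal A=\sigma(X_{0:B},U_0,U_B)$ and
\[
\Delta_B^+=D_B\nabla\log p_\theta(X_{1:B},U_B\,|\,X_0,U_0)\,.
\]
The next lemma shows that the two latent endpoints add negligible information.

\begin{lemma}\label{block}
Let Assumption A hold, let $(\psi,p,\alpha)$ converge, and let $\Lambda$ have a finite or infinite limit. There is $N=o(n)$ with $N/\Lambda\to\infty$ such that, under $P_{\theta_n}$,
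\[
\max_{N<B\le2N}\|\Delta_B^+-E(\Delta_B^+|X_{0:B})\|_4\to0\,.
\]
If $\Lambda$ is bounded, every $N\to\infty$ with $N=o(n)$ works. If $\Lambda\to\infty$, then $N$ can be chosen so that, in addition, the stationary second moment of $\Delta_B^+$ is $J^*(\theta_n)+o(1)$, uniformly in $N<B\le2N$.
\end{lemma}

\pf{Lemma \ref{block}}
By Lemma \ref{score} and interpolation, convergence in $L^1$ suffices.

\emph{1. Bounded $\Lambda$.} The transition density $\mathsf p(u,u')$ of $U$ is at least $c$. For a fixed $k_0$ with $k_0\alpha\ge1$, the $k_0$-step density is at most $C$, since it comes from wrapping a bounded unimodal density. Let $b_t(u)$ be the density of $X_{t:B}$ given $X_{t-1}$ and $U_t=u$, and put $\bar f_t=\max_jf_j(X_t|X_{t-1})$. Set both equal to one for $t>B$. Each regime has unit length in the coordinate $u$, so $\int b_t\ge c\bar f_t\int b_{t+1}$. Consequently,
\[
\int\mathsf p(u,u')b_{t+1}(u')\,du'\le C\bar f_{t+1}\cdots\bar f_{t+k_0-1}\int b_{t+k_0}\le C\int b_{t+1}\,.
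\]
Given $X_{0:B}$, the process $U$ is a Markov chain with kernel proportional to $\mathsf p(u,u')b_{t+1}(u')$. This kernel is therefore at least $c\,b_{t+1}(u')/\int b_{t+1}$, whatever the data. Hence the conditional joint law of $(U_{t-1},U_t)$ and $(U_0,U_B)$ is within $C(\rho^t+\rho^{B-t})$ of the product of their conditional laws.

The one-step scores $\zeta_t=\nabla\log\{\mathsf p(U_{t-1},U_t)f_{S_t}(X_t|X_{t-1})\}$ have bounded moments by Lemma \ref{score}. Truncating them gives
\[
E|E(\zeta_t|\mathcal A)-E(\zeta_t|X_{0:B})|\le C(\rho^t+\rho^{B-t})^{1/2}.
\]
Since $\Delta_B^+=D_B\sum_tE(\zeta_t|\mathcal A)$, the error in $L^1$ is $O(B^{-1/2})$.

\emph{2. Diverging $\Lambda$.} First let $B/\Lambda\to R$ for a fixed $R\ge3$, under either start. We have $\Delta_B^+=E(D_B\nabla\ell^\circ|\mathcal A)$. Put $R'=\lfloor R\rfloor-2$. With probability tending to one, the number of crossings lies between $mR'+1$ and $m(R'+4)$.

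Define a vector $G$ as follows. Its $\psi$-components are those of $D_B\nabla\ell^\circ$. Its $\eta_j$- and $\alpha$-components are
\[
\sqrt{\frac{\alpha p_j}R}\sum_{l=2}^{mR'+1}\one\{S_{\tau_{l-1}}=j\}\,\delta_l
\qquad\text{and}\qquad
\frac1{2\alpha\sqrt R}\sum_{l=2}^{mR'+1}(1-\delta_l^2)\,.
\]
For the run in one of these stretches, $k-y=n_l-\lambda_j+O_p(1)$. Also $Q=\delta_l^2/(2\alpha)+o_p(1)$ and $kA'(k\alpha)=1/(2\alpha)+o_p(1)$. The crossings contribute $o_p(1)$ to the normalized $\eta$-score. Hence \eqref{scores} gives
\begin{equation}\label{decomp}
D_B\nabla\ell^\circ=G+\mathcal E+R^{-1/2}\sum_{l\le m(R'+4)}\Gamma_l\,\mathbf u+o_p(1)\,,\qquad
\Gamma_l=\{A'(\alpha)-Q(1,\xi_{\tau_l})\}\one\{\tau_l\le B\}\,.
\end{equation}
Here $\mathbf u$ is the unit vector of the coordinate $\alpha$, and $\mathcal E$ is the contribution to the $(\eta,\alpha)$-components of the at most $4m+1$ other runs. By \eqref{tilt} and \eqref{Qmom}, $\|\mathcal E\|_q\le CR^{-1/2}$. For fixed $R$ all terms in \eqref{decomp} are bounded in every $L^q$, so the remainder vanishes in $L^4$.

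The terms $\Gamma_l$ are not small, but we claim that $E(\Gamma_l|\mathcal A)\to0$ in $L^4$. Enlarge $\mathcal A$ by the piece lengths, the integer parts of $V$, and all skeleton values except $V_{\tau_l-1}$ and $V_{\tau_l}$. Since $Y_t$ is uniform, a crossing occurs in the first or last $w$ steps with probability $O(w/\Lambda)$. Together with Lemma \ref{decode}(c), this shows that on $\{\tau_l\le B\}$, outside vanishing probability, the crossing passes one threshold and lies between runs of diverging lengths $k$ and $k'$. Let $z$ and $z'$ be the distances from the threshold to the outer ends of these runs. By \eqref{skel}, the undershoot $v_1$ and the overshoot $v_2$ have conditional density proportional to
\[
\frac{g_k(z-v_1)}{g_k(z)}\;g_1(v_1+v_2)\;\frac{g_{k'}(z'-v_2)}{g_{k'}(z')}\,,\qquad v_1,v_2>0\,.
\]
By \eqref{tilt} and \eqref{Qmom}, $(z-k)/\sqrt k$ and $(z'-k')/\sqrt{k'}$ are tight. When they are bounded, \eqref{gk} shows that both ratios are uniformly bounded and tend to one pointwise. Moreover,
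\[
\iint g_1(v_1+v_2)\,dv_1dv_2=E\xi_1=1\,,\qquad \iint\partial_\alpha g_1(v_1+v_2)\,dv_1dv_2=\partial_\alpha E\xi_1=0\,.
\]
On this event $\Gamma_l=\partial_\alpha\log g_1(v_1+v_2)$. By dominated convergence, its conditional mean tends to zero in probability. The moment bounds prove the claim.

By Lemma \ref{decode}(c), computing $G$ from $\hat S$ in place of $S$ changes it by $o_p(1)$. By (F), both $E(G|X_{0:B})$ and $E(G|\mathcal A)$ equal $G+o(1)$ in $L^4$. Thus the upper limits of $\|\Delta_B^+-G\|_4$ and of $\|\Delta_B^+-E(\Delta_B^+|X_{0:B})\|_4$ are at most $CR^{-1/2}$.

Given $X_0$ and the latent path, the $\psi$-components of $G$ are martingales. They are therefore uncorrelated with the other components. Regime $j$ occupies a fraction $p_j+O(1/R)+o_p(1)$ of the block, so Lemma \ref{decode}(b) identifies their second moments. Lemma \ref{decode}(a) identifies the rest, since a standard normal $\delta$ satisfies $E\delta(1-\delta^2)=0$ and $E(1-\delta^2)^2=2$. We obtain $EGG^\top=J^*(\theta_n)+O(1/R)+o(1)$.

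By taking subsequences, these bounds hold uniformly over $R\Lambda\le B\le3R\Lambda$. Now take $N=\lceil R_n\Lambda\rceil$, where $R_n\to\infty$ slowly enough and $R_n=o(K_n)$. \qed

\pf{Theorem \ref{lan}}
It suffices to argue along subsequences on which the hypotheses of Lemma \ref{block} hold and $h_n\to h$. Put $\theta'=\theta_n+D_nh_n$.

\emph{1. An augmented experiment.} Take an $N$-grid with $N$ from Lemma \ref{block}. Put $\bar B=EB_1$, $\varepsilon=(N/n)^{1/4}$ and $M=\lfloor(1-\varepsilon)n/\bar B\rfloor$. By Chebyshev's inequality, $0\le n-t_M\le2\varepsilon n$ with probability tending to one. Fix any $n'=o(n)$. The augmented data consist of the grid, $X_{0:n}$, $S_{n:n+n'}$, and the $U_{t_k}$ with $0\le k\le M$ and $t_k\le n$.

On $\{t_M\le n\}$, their likelihood ratio $Z^+$ for $\theta'$ against $\theta_n$ is a product of an initial factor, $M$ block factors $(1+W_k)^2$, and a final factor. The initial factor tends to one. The final factor involves $o(n)$ steps, so it tends to one in probability by \eqref{dqm} and $K_n\to\infty$.

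Let $\mathsf s_k$ be the score of block $k$, multiplied by $D_{\bar B}$. These are martingale differences with bounded moments. Let $\bar J_N$ be their stationary second moment, and pass to a subsequence on which $\bar J_N\to J$. By Theorem \ref{mix} and Davydov's inequality, the averages of $\mathsf s_k\mathsf s_k^\top$ and of their conditional expectations converge to $J$ in probability. Hence, under either start,
\[
\Delta^+:=M^{-1/2}\sum_{k\le M}\mathsf s_k\stackrel d\to N(0,J)\,.
\]

By \eqref{dqm}, $W_k=\frac12(\bar B/n)^{1/2}h_n^\top\mathsf s_k$ up to an error $O(1/M)$ in $L^2$. Write $E_k$ for expectation given the preceding blocks. Then $\max_k|W_k|=o_p(1)$, both $\sum W_k^2$ and $\sum E_kW_k^2$ tend to $h^\top Jh/4$, and $2\sum(W_k-E_kW_k)=h^\top\Delta^++o_p(1)$. Each block factor has conditional mean one, so $2E_kW_k=-E_kW_k^2$. Expanding the logarithm gives
\begin{equation}\label{aug}
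\log Z^+=h^\top\Delta^+-\tfrac12h^\top Jh+o_p(1)\,.
\end{equation}
Since $Z^+$ and its limit in law both have mean one, $Z^+$ is uniformly integrable.

\emph{2. Removing the augmentation.} By Lemma \ref{block} and Theorem \ref{mix}(a), $\mathsf s_k$ is a function of the observations in block $k$ and its length, plus an error that tends to zero in $L^4$ uniformly in $k$. By Davydov's inequality, the sum of these errors has variance $o(M)$. Its mean is nonrandom. Thus $\Delta^+$, and by \eqref{aug} also $Z^+$, differs by $o_p(1)$ from a function of $X_{0:n}$ and the grid.

The grid is independent of the process, so the likelihood ratio $Z$ of $X_{0:n}$ is $E(Z^+|X_{0:n},\text{grid})$. The analogous identity holds for the likelihood ratio $Z^*$ of $(X_{0:n},S_{n:n+n'})$. By (F),
\begin{equation}\label{suff}
E|Z-Z^+|+E|Z^*-Z^+|\to0\,.
\end{equation}
The normalized score of the augmented data is bounded in $L^2$ and equals $\Delta^++o_p(1)$, by Lemma \ref{score}. Its conditional expectation given $X_{0:n}$ and the grid is $\Delta_n$. Hence (F) gives $\Delta_n=\Delta^++o_p(1)$. As $\Delta_n$ is bounded in $L^4$, it follows that $J_n\to J$. This proves the expansion under $P_{\theta_n}$. It carries over to the stationary law because $\pi_{\theta_n}\le C\nu$.

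For the likelihood ratio of the stationary laws, only the initial factor of $Z^+$ changes. Run $k$ blocks under each of $P_{\theta_n}$ and $P_{\theta'}$. By Theorem \ref{mix} and \eqref{dqm}, the two stationary laws of $(X_0,U_0)$ are within $C\rho^k+o(1)$ for each fixed $k$. The initial factor therefore still tends to one, and the same argument applies.

If $\Lambda\to\infty$, Lemma \ref{block} and $D_{\bar B}=(B/\bar B)^{1/2}D_B$ give $J=\lim J^*(\theta_n)$. If $\theta_n$ is fixed, we have shown that $J_n-\bar J_N\to0$ for every $N\to\infty$ with $N=o(n)$. Thus $\bar J_N$ has only one limit point, and $J_n$ converges.

\emph{3. Nonsingularity.} It remains to treat bounded $\Lambda$, with $\theta_n\to\theta$. Suppose that $J$ is singular. Then $E\{\partial_v\ell_n(\theta_n)\}^2=o(n)$ for some $v\ne0$. Fix $k$ and a bounded function $F$ with compact support in $\mathbb R^{k+1}$. By Theorem \ref{mix}, $\sum_{t\le n-k}F(X_{t:t+k})$ has variance $O(n)$. The Cauchy--Schwarz inequality gives
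\begin{equation}\label{CR}
n^{-1}\sum_{t\le n-k}\partial_vE_{\theta_n}F(X_{t:t+k})\to0\,.
\end{equation}

The density of $X_{t:t+k}$ is $\sum_s\pi_{t,s}(x_0)f_s$, where $\pi_{t,s}(x)dx=P_{\theta_n}(X_t\in dx,S_{t+1:t+k}=s)$. Let $\zeta_l$ be the one-step scores, and $\zeta_0$ the score of $U_0$. For a Borel set $\mathcal S$, Davydov's inequality gives
\[
\Big|\int_{\mathcal S}\partial_v\pi_{t,s}\Big|=\Big|\sum_{l=0}^{t+k}\mathrm{Cov}\big(v^\top\zeta_l,\one\{X_t\in\mathcal S,\,S_{t+1:t+k}=s\}\big)\Big|\le C_k\Big(\int_{\mathcal S}e^{-|x|}dx\Big)^{1/4}.
\]
By the Dunford--Pettis theorem, the averages over $t$ of $\pi_{t,s}$ and $\partial_v\pi_{t,s}$ converge weakly in $L^1$ along a subsequence. Call the limits $\pi_s$ and $\dot\pi_s$. Since $\{S_t\}$ is stationary, $\int\pi_s=P_\theta(S_{1:k}=s)>0$ and $\int\dot\pi_s=\partial_vP_\theta(S_{1:k}=s)$. By \eqref{CR},
\[
\sum_s(\dot\pi_sf_s+\pi_s\partial_vf_s)=0\quad\text{a.e.}
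\]

Take $k=1$. The function $\partial_v\log f_j(x_1|x_0)$ is a polynomial in $(x_0,x_1)$, so linear independence gives $\dot\pi_j+\pi_j\partial_v\log f_j=0$ for each $j$. For a set of $x_0$ of positive measure, this polynomial is thus constant in $x_1$, and hence zero because it has mean zero. Therefore $v$ has no $\psi$-component. For general $k$, \eqref{indep} now gives $\dot\pi_s=0$. Theorem \ref{ident}(b) yields $v=0$, a contradiction.

We have excluded a singular limit along every sequence of sample sizes and parameters satisfying Assumption A. A diagonal argument makes the lower eigenvalue bound depend only on $\kappa$. The upper bound follows from Lemma \ref{score}. \qed

Let $\err_N(\theta,\theta')$ be the integral of the minimum of the densities of $X_{0:N}$ under $P_\theta$ and $P_{\theta'}$. This is the smallest sum of error probabilities of a test between them, and it is nonincreasing in $N$.

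\begin{lemma}\label{boost}
There is $c_0>0$ such that, if $n\ge N\ge C_0\max(\Lambda,\Lambda')$ and $\err_N(\theta,\theta')\le c_0$, then $\err_n(\theta,\theta')\le C\exp(-c\sqrt{n/N})$.
\end{lemma}

\pf{Lemma \ref{boost}}
An $N$-grid has at least $M=\lfloor n/(2N)\rfloor$ blocks in the sample. Apply the optimal test to the first $N+1$ observations of each. By Theorem \ref{mix}(a), each test errs with probability at most $Cc_0\le1/4$. Keep every $\lceil\sqrt M\rceil$th test. By Theorem \ref{mix}(b), the joint law of the retained tests is within $CM\rho^{\sqrt M}$ of a product law. Take a majority vote and apply Hoeffding's inequality. \qed

\begin{lemma}\label{sep}
Under Assumption A, for every $q$ there is $C$ such that, for all large $n$,
\begin{align*}
\err_n(\theta_n,\theta')&\le C|D_n^{-1}(\theta'-\theta_n)|^{-q}&&\text{for all }\theta'\in\Theta_{m_o,n}\,,\\
\err_n(\theta_n,\theta')&\le\exp(-n^{1/3})&&\text{for all }\theta'\in\Theta_{m,n},\ m<m_o\,.
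\end{align*}
\end{lemma}

\pf{Lemma \ref{sep}}
It suffices to show that every sequence of candidates $\theta'=\theta_n'$, along any subsequence of sample sizes, has a further subsequence on which the bounds hold. We may thus assume that $m$ is fixed and that all quantities below converge, possibly to infinity. For $m=m_o$, put $d_n=|D_n^{-1}(\theta'-\theta_n)|$. We may assume $d_n\to\infty$, and we always have $d_n\le C\sqrt n\log n$. Let $\Psi$ consist of the limits of all the $\psi_j$ and $\psi'_j$.

\emph{Case 1: the limit $\psi$ of some $\psi_j$ is not the limit of any $\psi_i'$.} Compare $\bar\chi_\psi$ over the whole sample with $b_0$. Lemma \ref{detect} gives $\err_n\le Ce^{-c\sqrt n}$. This covers $m<m_o$. In the remaining cases, both parameters have the same $m_o$ distinct limiting regimes.

\emph{Case 2: $\Lambda'/\Lambda$ tends to $0$ or $\infty$.} Let $\Lambda_+\le n$ be the larger of the two. Take two consecutive windows of length $\lfloor\kappa\Lambda_+/8\rfloor$. Under the parameter with longer cycles, they contain at most one crossing outside probability $Ce^{-c\Lambda_+}$. Some regime is then absent from one window. Under the other parameter, Lemma \ref{detect}(a) applies to both windows. Test whether all $\bar\chi_\psi$ exceed $b_0$ on both windows. The error is at most $Ce^{-c\sqrt{\Lambda_+}}$. If $\Lambda_+\ge\sqrt n$, this gives $\err_n\le C\exp(-cn^{1/4})$. Otherwise Lemma \ref{boost} with $N=\lceil(C_0+1)\Lambda_+\rceil$ gives the same bound. From now on, $\Lambda'\asymp\Lambda$.

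\emph{Case 3: $d_n=o(\sqrt{K_n})$.} Take $N=\lceil b^2n/d_n^2\rceil$ for a large constant $b$. Then $N=o(n)$, $N/\Lambda\to\infty$ and $|D_N^{-1}(\theta'-\theta_n)|\to b$. Theorem \ref{lan}, applied with sample size $N$, gives $\limsup\err_N\le2\Phi(-cb)<c_0$, where $\Phi$ is the standard normal distribution function. By Lemma \ref{boost}, $\err_n\le Ce^{-cd_n}$. From now on, $d_n\ge c\sqrt{K_n}$.

\emph{Case 4: $\Lambda$ is bounded.} The limits of $\theta_n$ and $\theta'$ differ. By our labeling rule, they are not cyclic relabelings of each other. By Theorems \ref{ident}(a) and \ref{mix}, the time average of some bounded function of finitely many observations has different limits under them. Their testing error is therefore below $c_0$ for some fixed large $N$. By continuity in the parameter, the same is true of $\err_N(\theta_n,\theta')$ for large $n$. Lemma \ref{boost} gives $\err_n\le Ce^{-c\sqrt n}$.

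\emph{Case 5: $\Lambda\to\infty$.} Put $u=\sqrt\Lambda\,|(\psi',\eta')-(\psi,\eta)|$. Then $u\le C\sqrt\Lambda$ and $d_n^2=K_n\{u^2+(\alpha'-\alpha)^2\}$. The same path $\hat S$ of Lemma \ref{decode} can be used under both parameters.

Suppose first that $u\to\infty$, and take $N=\lceil(C_0+4)\max(\Lambda,\Lambda')\rceil$. If the cyclic orders of the limiting regimes differ, $\hat S$ distinguishes them with error $O(\Lambda^{-q})$. Otherwise, estimate $\mu(\psi_j)$ by the mean of $\mathbf x_t$ over $\{\hat S_t=j\}$. Estimate $\lambda_j/\Lambda$ by the length of a complete sojourn of $\hat S$ in regime $j$, divided by $\Lambda$. Under the two parameters, the targets of these estimates are at least $cu/\sqrt\Lambda$ apart. In both situations, Lemma \ref{decode} and Markov's inequality give $\err_n\le\err_N\le Cu^{-2q}$. Lemma \ref{boost} also gives $\err_n\le Ce^{-c\sqrt{K_n}}$. The geometric mean of these two bounds is $O(d_n^{-q})$.

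Suppose next that $u$ is bounded. Then $\Lambda'/\Lambda\to1$ and $u+|\alpha'-\alpha|\ge c$. Take $N=\lceil R\Lambda\rceil$. Estimate $\mu(\psi_j)$ as before, and $\eta_j$ by the logarithm of the mean length of the complete sojourns of $\hat S$ in regime $j$. Estimate $1/\alpha$ by the sample variance of these lengths in regime 1, divided by their mean. Let $n\to\infty$ and then $R\to\infty$. By Lemma \ref{decode}, the first two errors are $O_p((R\Lambda)^{-1/2})$ and the third is $O_p(R^{-1/2})$. Thus $\err_N\le c_0$ for a fixed large $R$ and all large $n$. Lemma \ref{boost} gives $\err_n\le Ce^{-c\sqrt{K_n}}\le Ce^{-c'd_n}$. \qed

\pf{Theorem \ref{main}}
We work under $P_{\theta_n}$. Statements in probability carry over to the stationary law by Theorem \ref{mix}(a). Put $d=4m_o+1$ and $q>2d$. For a cube $\mathcal Q$ of side $\varepsilon$ in dimension $d'<q$, Morrey's inequality states that
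\begin{equation}\label{morrey}
(\osc_{\mathcal Q}F)^q\le C\varepsilon^{q-d'}\int_{\mathcal Q}|\nabla F|^q\,.
\end{equation}

\emph{1. The estimator with $m=m_o$.} Let $Z(h)=\exp\{\ell_n(\theta')-\ell_n(\theta_n)\}$, where $\theta'=\theta_n+D_nh$. Call $h$ admissible if $\theta'$ lies in $\Theta_{m_o,n}$ and obeys our labeling rule. For $\theta'\in\Theta_{m_o}(\kappa/2)$, a change of measure and Lemma \ref{score} give
\begin{equation}\label{sob}
E_{\theta_n}|\nabla Z^{1/q}(h)|^q=q^{-q}E_{\theta'}|D_n\nabla\ell_n(\theta')|^q\le C(1+\Lambda/\Lambda')^{q/2}\le C(1+|h|)^q\,.
\end{equation}
The last step uses $\Lambda/\Lambda'\le\min(e^{|h|/\sqrt n},Cn)$.

For $b\ge1$, cover the admissible part of the shell $b\le|h|\le2b$ by $Cb^{4d}$ cubes of side $b^{-3}$. Choose in each an admissible point of the shell. For large $n$, the cubes correspond to subsets of $\Theta_{m_o}(\kappa/2)$. If $Z\ge1$ somewhere in a cube, then either $\osc Z^{1/q}\ge1/2$ there, or $Z\ge2^{-q}$ at the chosen point. By \eqref{morrey} and \eqref{sob}, the first event has probability at most $Cb^{-2q}$. The second has probability at most $2^qE\min(Z,1)=2^q\err_n\le Cb^{-2q}$, by Lemma \ref{sep}. Summing over cubes and dyadic shells shows that $\hat h=D_n^{-1}(\hat\theta_{m_o}-\theta_n)$ is $O_p(1)$.

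By \eqref{sob} and the Sobolev embedding, $Z^{1/q}$ is tight in the uniform norm on each compact set. The expansion in Theorem \ref{lan} is therefore uniform on compact sets, and these are admissible for large $n$. Since the eigenvalues of $J_n$ are bounded below,
\[
\hat h=J_n^{-1}\Delta_n+o_p(1)\,,\qquad 2\log Z(\hat h)=\Delta_n^\top J_n^{-1}\Delta_n+o_p(1)\,.
\]
The limit laws follow from Theorem \ref{lan}(b).

\emph{2. Consistency of $\hat m$.} Now regard $Z$ as a function of $\theta'\in\Theta_m(\kappa/2)$, and enlarge $q$ so that $q>2(4m+1)$ for every $m\le1/\kappa$. As in \eqref{sob}, $E|\nabla Z^{1/q}|^q\le Cn^{q/2}$. Thus $E(\osc Z^{1/q})^q\le C(\varepsilon\sqrt n)^q$ on a cube of side $\varepsilon$. The set $\Theta_{m,n}$ is covered by $(C\varepsilon^{-1}\log n)^{4m+1}$ such cubes.

For $m>m_o$, take $\varepsilon=1/n$. Since $EZ=1$ at each point, $E\sup_{\Theta_{m,n}}Z\le n^C$. Hence
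\[
\ell_n(\hat\theta_m)-\ell_n(\hat\theta_{m_o})\le\log\sup_{\Theta_{m,n}} Z\le(C+1)\log n
\]
with probability tending to one. The increase in the penalty is of larger order.

For $m<m_o$, take $\varepsilon=\exp(-n^{1/4})$, and choose a point of $\Theta_{m,n}$ in each cube. The oscillation of $Z^{1/q}$ exceeds $\sqrt\varepsilon$ with probability at most $C(n\varepsilon)^{q/2}$. By Lemma \ref{sep}, its value at the chosen point exceeds $\sqrt\varepsilon$ with probability at most $\varepsilon^{-q/2}\exp(-n^{1/3})$. Both bounds, summed over the cubes, tend to zero. Hence $\ell_n(\hat\theta_m)\le\ell_n(\theta_n)-n^{1/4}$ with probability tending to one. This loss exceeds the saving in the penalty, so $P(\hat m=m_o)\to1$. \qed

\pf{Corollary \ref{opt}}
By Theorem \ref{lan}, the experiments indexed by $J_n^{1/2}h$ are locally asymptotically normal with identity information. The inequality in (a) is the H\'ajek--Le Cam local minimax theorem for such experiments \citep[Theorem 3.11.5]{VW}. By Theorem \ref{main} and Le Cam's third lemma, $J_n^{1/2}(\hat h-h_n)\stackrel d\to N(0,I)$ under $\theta_n+D_nh_n$, for every bounded $h_n$. Contiguity also gives $P(\hat m=m_o)\to1$ under these laws. This proves equality.

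For (b), the total variation distance is at most the integral of $E|\partial_\alpha\ell_n|$ between $\alpha$ and $\alpha'$. Apply Lemma \ref{score}. If $K_n$ is bounded, two fixed values of $\alpha$ that are close enough cannot be tested consistently. \qed

\pf{Corollary \ref{rare}}
By \eqref{Jstar}, the variables $\sqrt{n\alpha p_j}(\hat\eta_j-\eta_j)$ are asymptotically independent and standard normal. We have $d\log\Lambda=\sum_ip_i\,d\eta_i$ and $dr_j=\sum_i(\one\{i\le j\}-r_j)p_i\,d\eta_i$. The delta method gives the first two limits. The third limit and the claim on $\hat\psi_j$ are read from \eqref{Jstar}. The fourth follows from $\beta=\alpha\Lambda$ and $K_n=o(n)$. \qed

\pf{Proposition \ref{flat}}
Outside probability $Ce^{-c\Lambda}$, we have $\xi_2+\xi_3<\kappa\Lambda$. Given such increments, the only possible values of $S_{1:3}$ are $(j,j+1,j+1)$, $(j,j,j+1)$ and $(j,j,j)$, with indices taken modulo $m$. Since $Y_1$ is uniform, their probabilities are $\xi_2/\Lambda$, $\xi_3/\Lambda$ and $p_j-(\xi_2+\xi_3)/\Lambda$. As $E\xi_t=1$, each $P_\theta(S_{1:3}=s)$ varies by $O(e^{-c\Lambda})$ with $\alpha$.

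These weights sum to one, and $\max_sF_t(s)/\min_sF_t(s)\le\exp\{C(1+\max_tX_t^2)\}$. The oscillation is therefore at most $Cn\exp(-c\Lambda+C\max_tX_t^2)$. Finally, $\max_t|X_t|\le C(1+|X_0|+\max_t|e_t|)$, so $\max_{t\le n}X_t^2=O_p(\log n)$. \qed

\pf{Theorem \ref{pred}}
By Lemma \ref{detect}(a), each window of length $C\Lambda$ contains a change with conditional probability at least $1/2$. Thus $T_k-n=O_p(k\Lambda)$, and we can choose $n'=o(n)$ with $P(T_k>n+n')\to0$.

Let $Z(h)$ and $Z^*(h)$ be the likelihood ratios in \eqref{suff}. By Lemma \ref{score}, the bound \eqref{sob} holds for both. Hence $Z^*/Z\to1$ in probability, uniformly on compact sets, and so $Z^*(\hat h)/Z(\hat h)\to1$ in probability. This ratio is the density of the fitted conditional law of $S_{n:n+n'}$ given $X_{0:n}$ with respect to the true one. On $\{\hat m=m_o\}$, their total variation distance is therefore
\[
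E\big[\{1-Z^*(\hat h)/Z(\hat h)\}_+\bigm|X_{0:n}\big]=o_p(1)\,.
\]
Under both conditional laws, the event $\{T_k\le n+n'\}$ then has probability $1-o_p(1)$. On this event, $S_{n:n+n'}$ determines $(T_1,\dots,T_k)$. \qed

\begin{thebibliography}{}

\bibitem[Agudelo-Espa\~na et~al.(2019)]{Agudelo}
Agudelo-Espa\~na, D., Gomez-Gonzalez, S., Bauer, S., Sch\"olkopf, B., and Peters, J. (2019).
Bayesian online prediction of change points. arXiv:1902.04524.

\bibitem[Bickel and Ritov(1996)]{BR}
Bickel, P.~J. and Ritov, Y. (1996).
Inference in hidden Markov models I: Local asymptotic normality in the stationary case. {\em Bernoulli}, 2(3):199--228.

\bibitem[Bickel et~al.(1998)]{BRR}
Bickel, P.~J., Ritov, Y., and Ryd\'en, T. (1998).
Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. {\em The Annals of Statistics}, 26(4):1614--1635.

\bibitem[Choi et~al.(2024)]{Choi}
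Choi, C.~F., Li, C., Yau, C.~Y., and Zhao, Z. (2024).
Predicting future change-points in time series. arXiv:2405.09485.

\bibitem[Douc et~al.(2004)]{DMR}
Douc, R., Moulines, E., and Ryd\'en, T. (2004).
Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. {\em The Annals of Statistics}, 32(5):2254--2304.

\bibitem[Duval and Hoffmann(2011)]{DH}
Duval, C. and Hoffmann, M. (2011).
Statistical inference across time scales. arXiv:1106.1031.

\bibitem[Fellouris(2013)]{Fellouris}
Fellouris, G. (2013).
Low-rate renewal theory and estimation. arXiv:1302.3543.

\bibitem[Hairer and Mattingly(2008)]{HM}
Hairer, M. and Mattingly, J.~C. (2008).
Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C.~C. (1980).
{\em Martingale Limit Theory and Its Application}. Academic Press, New York.

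\bibitem[Ibragimov and Has'minskii(1981)]{IH}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981).
{\em Statistical Estimation: Asymptotic Theory}. Springer, New York.

\bibitem[Kasahara and Shimotsu(2017)]{KS}
Kasahara, H. and Shimotsu, K. (2017).
Asymptotic properties of the maximum likelihood estimator in regime switching econometric models. arXiv:1705.10445.

\bibitem[Le~Cam and Yang(1988)]{LY}
Le~Cam, L. and Yang, G.~L. (1988).
On the preservation of local asymptotic normality under information loss. {\em The Annals of Statistics}, 16(2):483--520.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996).
{\em Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}

\end{document}
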